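\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Necessary and Sufficient Conditions for Asymptotic Normality\\ in Zero Altered Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when generalized method of moments (GMM) inference is asymptotically correct in the zero altered count regression of Ghosh, Boakye and Sellers. Their model specifies two moments of the response, while their normality theorem assumes four. We remove this assumption, together with compactness of the parameter space, and replace the theorem by an equivalence. Under mild design conditions, five properties coincide: asymptotic normality under some matrix normalization, validity of all Wald tests, a chi-squared limit for the GMM criterion, vanishing of the largest leverage of the fitted moment vectors, and an explicit tail condition. The main step is a converse for Hotelling's statistic. In every fixed dimension, the statistic has its chi-squared limit only if the underlying sum, suitably normalized, is asymptotically standard normal. This extends the scalar theorem of Gin\'e, G\"otze and Mason and removes the symmetry assumption from the multivariate theorem of Gin\'e and G\"otze. It also allows the distribution to change with the sample size. Examples show that Wald inference can be valid when the estimator is not root-$n$ consistent, and that the joint Wald test can fail although every single-contrast test is valid.
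\end{abstract}

\noindent\textbf{Keywords:} Count data; Generalized method of moments; Generalized domain of attraction; Hotelling's statistic; Leverage; Self-normalized sums

\section{Introduction}

Counts of insurance claims, hospital visits and secondary infections often have long right tails, and their variability often changes with covariates. Moment based regression is attractive for such data because it does not require a model for the tail. \citet{GBS2026} recently proposed a regression of this kind, built on the zero altered models (ZAMs) of \citet{GhoshKim2007}. It links both the mean and the dispersion to covariates and is fitted by the generalized method of moments (GMM) of \citet{Hansen1982}. Their main theorem states that the estimator is asymptotically normal, and they derive Wald tests from it.

The tail, however, returns in the assumptions. Following standard GMM theory \citep{NeweyMcFadden1994}, the theorem requires a compact parameter space, a finite fourth moment of the response and a square integrable moment vector. Recent work on related estimators also assumes at least square integrability, whether it concerns count time series \citep{ArmillottaGorgi2024}, growing dimension \citep{Lin2024} or efficiency under dependence \citep{Sueishi2026}. These are sufficient conditions. They do not identify the members of the model for which the reported tests are correct.

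For a scalar sample mean the corresponding question has a complete answer. \citet{GGM1997} proved that Student's statistic is asymptotically standard normal if and only if the observations are centered and in the domain of attraction of the normal law. \citet{ChistyakovGotze2004} described the other limits, and \citet{Mason2005} studied scalar triangular arrays.

Regression involves vectors, for which less is known. \citet{HahnKlass1980} characterized the laws whose sums become normal after normalization by matrices. These laws form the generalized domain of attraction of the normal law. For centered vectors, membership is sufficient for normality of the multivariate Student statistic \citep{Maller1993,Sepanski1996,VuMallerKlass1996}. Necessity was proved by \citet{GineGotze2004} for symmetric vectors, and by \citet{Martsynyuk2013} under a condition that reduces membership to a property of the coordinates. To our knowledge the general converse has remained open. Neither special case covers ZAM regression. First, its moment vectors are skewed. With an intercept, bounded covariates and unbounded counts, they are never symmetric. Second, as Section~\ref{sec:ill} shows, the problem cannot be reduced to fixed one-dimensional projections.

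We prove the converse for arbitrary distributions in every fixed dimension, and for triangular arrays as well (Theorem~\ref{thm:hot}). We then use it to turn the normality theorem of \citet{GBS2026}, and their proposition on Wald tests, into a necessary and sufficient condition (Theorem~\ref{thm:main}). The estimator is unchanged. No compactness is assumed, and the response need not have any moment beyond the two in the model.

The plan of comparing second and fourth moments of a self-normalized sum comes from \citet{GGM1997} and \citet{GineGotze2004}. The new ingredient is a finite sample inequality that replaces symmetry (Lemma~\ref{lem:ineq}). An off-diagonal entry of the hat matrix is a positive definite kernel in the two observations involved. The first two features of this kernel account for all the effect of asymmetry on the fourth moment.

Section~\ref{sec:model} recalls the regression model. Section~\ref{sec:gmm} defines the estimator and states the results. Section~\ref{sec:ill} gives two illustrations, and Section~\ref{sec:concl} discusses limitations. The moment inequality is derived in Appendix~\ref{app:ineq}, the main results are proved in Appendix~\ref{app:proofs}, and the illustrations are verified in Appendix~\ref{app:ill}.

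\section{Regression Framework for Zero Altered Models}\label{sec:model}

\subsection{The zero altered family}

Start from a distribution on $\{0,1,2,\ldots\}$ whose mean and variance are equal. A ZAM multiplies the probability of every positive count by a common factor $\omega>0$ and gives the remaining mass to zero. If the result has mean $\mu$, its variance is $\mu+\phi\mu^2$ with $\phi=1/\omega-1$. Equivalently, its second factorial moment is $(1+\phi)\mu^2$. The sign of $\phi$ distinguishes over-dispersion from under-dispersion.

\subsection{The regression model}

Let $Y$ be a count and $X\in\R^p$ a covariate vector. Put $d=2p$ and $\theta=(\beta^\top,\gamma^\top)^\top\in\R^d$. The regression sets $\mu=g(X^\top\beta)$ and $1+\phi=h(X^\top\gamma)$. At the true value $\theta_0$,
\begin{equation}\label{eq:model}
\E\left[\begin{pmatrix}Y\\ Y(Y-1)\end{pmatrix}\,\middle|\,X\right]=f(X,\theta_0),
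\qquad
f(x,\theta)=\begin{pmatrix}g(x^\top\beta)\\ g(x^\top\beta)^2h(x^\top\gamma)\end{pmatrix}.
\end{equation}
The inverse links $g,h:\R\to(0,\infty)$ are twice continuously differentiable with positive derivatives, as in the proofs of \citet{GBS2026}. The log links correspond to $g=h=\exp$.

\section{Estimation and Inference via the Generalized Method of Moments}\label{sec:gmm}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, $I$ is the identity matrix, and matrix square roots are symmetric. A random vector is \emph{full} if it is not concentrated on a proper linear subspace.

\subsection{Moment conditions}

The moment vector of observation $i$ is
\[
\psi_i(\theta)=
\begin{pmatrix}
X_i\{Y_i-g(X_i^\top\beta)\}\\
X_i\{Y_i(Y_i-1)-g(X_i^\top\beta)^2h(X_i^\top\gamma)\}
\end{pmatrix}.
\]
We write $\psi=\psi_1(\theta_0)$ and
\[
\bar\psi_n(\theta)=\frac1n\sum_{i=1}^n\psi_i(\theta),\qquad
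S_n(\theta)=\frac1n\sum_{i=1}^n\psi_i(\theta)\psi_i(\theta)^\top,\qquad
G_n(\theta)=-\frac{\partial\bar\psi_n(\theta)}{\partial\theta^\top}.
\]
The estimator $\hat\theta_n$ minimizes $\bar\psi_n(\theta)^\top W_n\bar\psi_n(\theta)$ over a set $\Theta$ that has $\theta_0$ in its interior. It is defined arbitrarily if no minimizer exists. The weight $W_n$ is any positive definite matrix, and $\Theta=\R^d$ is allowed.

\subsubsection*{Plug-in covariance matrix and tests}

Let $\widehat G=G_n(\hat\theta_n)$, $\widehat S=S_n(\hat\theta_n)$ and $\widehat V=\widehat G^{-1}\widehat S\widehat G^{-\top}$. Since the system is just identified, $\widehat V$ is the usual sandwich estimator. For a matrix $R$ of full row rank, the Wald statistic of a true linear hypothesis is
\[
\W_n(R)=n\{R(\hat\theta_n-\theta_0)\}^\top(R\widehat VR^\top)^{-1}R(\hat\theta_n-\theta_0).
\]
We also consider the criterion statistic and the fitted leverages,
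\[
T_n^2=n\,\bar\psi_n(\theta_0)^\top S_n(\theta_0)^{-1}\bar\psi_n(\theta_0),
\qquad
\hat\ell_i=\frac1n\,\psi_i(\hat\theta_n)^\top\widehat S^{-1}\psi_i(\hat\theta_n).
\]
The first is the uncentered form of the statistic of \citet{StockWright2000}. When a required inverse does not exist, test statistics are set to $\infty$ and leverages to $1$.

\subsection{Asymptotic properties}

\subsubsection*{Regularity assumptions}

\begin{assumption}[Sampling]\label{a:samp}
The pairs $(Y_i,X_i)$ are i.i.d.\ and satisfy \eqref{eq:model}.
\end{assumption}

\begin{assumption}[Design]\label{a:des}
The vector $X$ is full and $\E\{\|X\|\,\|f(X,\theta_0)\|\}<\infty$. For some closed ball $\mathcal B\subset\Theta$ of positive radius centered at $\theta_0$, the following hold.
\begin{enumerate}
\item[(i)] $\E\sup_{\mathcal B}\|\partial_\theta\psi_1(\theta)\|<\infty$ and $\E\sup_{\mathcal B}\|\psi_1(\theta)-\psi_1(\theta_0)\|^2<\infty$.
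\item[(ii)] If $\E\|\psi\|^2=\infty$, then also $\E\|\partial_\theta\psi_1(\theta_0)\|^2<\infty$ and $\E\sup_{\mathcal B}\|\partial^2_\theta\psi_1(\theta)\|<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:full}
The vector $\psi$ is full.
\end{assumption}

\paragraph*{Remark.}
The response cancels from derivatives and differences of $\psi_1(\theta)$, so the expectations bounded in Assumption~\ref{a:des} involve only the covariates. They are finite for bounded covariates with any links, and for Gaussian covariates with log links. The assumptions of \citet{GBS2026} imply Assumptions~\ref{a:samp} and \ref{a:des}, with part (ii) vacuous. In their setting Assumption~\ref{a:full} says that $S_0=\E\psi\psi^\top$ is invertible, which their optimal weight also requires. It holds whenever $X$ is full and the conditional law of $Y$ has at least three support points.

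\subsubsection*{Consistency}

Let $G=\E\,G_n(\theta_0)$. The first result uses standard arguments. It recovers the consistency and normality theorems of \citet{GBS2026} and shows how far root-$n$ scaling extends.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{a:samp} and \ref{a:des}, $G$ is invertible. Almost surely, $\hat\theta_n$ is the unique root of $\bar\psi_n$ for all large $n$, and $\hat\theta_n\to\theta_0$. The sequence $\sqrt n(\hat\theta_n-\theta_0)$ is bounded in probability if and only if $\E\|\psi\|^2<\infty$. In that case it converges in law to $\N(0,G^{-1}S_0G^{-\top})$.
\end{theorem}

\subsubsection*{Asymptotic normality}

Inference can remain valid beyond this range. The deciding property is the tail condition of \citet{HahnKlass1980}, applied to $\psi$:
\begin{equation}\label{eq:HK}
\lim_{t\to\infty}\ \sup_{\|u\|=1}\
\frac{t^2\,\PP(|u^\top\psi|>t)}{\E\min\{(u^\top\psi)^2,t^2\}}=0.
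\tag{HK}
\end{equation}
It holds for every full square integrable vector, and for some vectors with infinite variance.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Under Assumptions~\ref{a:samp}--\ref{a:full}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:HK} holds.
\item[(ii)] There are nonrandom matrices $A_n$ such that $A_n(\hat\theta_n-\theta_0)\Rightarrow\N(0,I)$.
\item[(iii)] $\W_n(R)\Rightarrow\chi^2_{\operatorname{rank}(R)}$ for every $R$ of full row rank.
\item[(iv)] $T_n^2\Rightarrow\chi^2_d$.
\item[(v)] $\max_{i\le n}\hat\ell_i\pto0$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:student}
\sqrt n\,\widehat V^{-1/2}(\hat\theta_n-\theta_0)\Rightarrow\N(0,I).
\end{equation}
If $\E\|\psi\|^{4/3}<\infty$, they are also equivalent to \eqref{eq:student}, and to $\W_n(I)\Rightarrow\chi_d^2$.
\end{theorem}

The quantity in (v) can be computed from the fitted model. It is the largest diagonal entry of the hat matrix formed from the $n\times d$ array of fitted moment vectors. For sample means, the connection between leverages and matrix normalization is due to \citet{Maller1993}. The main new assertion of Theorem~\ref{thm:main} is that each of (iii) and (iv) forces the other properties.

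\subsection{A converse for Hotelling's statistic}

This subsection does not use the regression model. For i.i.d.\ vectors $\xi_1,\xi_2,\ldots$ in $\R^d$, with any $d\ge1$, define
\begin{equation}\label{eq:sums}
Z_m=\sum_{i=1}^m\xi_i,\qquad
C_m=\sum_{i=1}^m\xi_i\xi_i^\top,\qquad
T_n^2=Z_n^\top C_n^{-1}Z_n,\qquad
\ell_i=\xi_i^\top C_n^{-1}\xi_i,
\end{equation}
and $\ell_n^*=\max_{i\le n}\ell_i$. The convention for singular matrices is as before. Neither $T_n^2$ nor $\ell_i$ changes under an invertible linear map of the observations. Hotelling's centered statistic equals $(n-1)T_n^2/(n-T_n^2)$, so it has a chi-squared limit exactly when $T_n^2$ does.

\begin{lemma}[Moment inequality]\label{lem:ineq}
Let $n\ge2$, $K_m=I+C_m$, $H_m=Z_m^\top K_m^{-1}Z_m$ and
\[
\Delta_n=\E H_{n+1}-\E\tr(K_{n+1}^{-1}C_{n+1}).
\]
For every law of $\xi_1$, we have $\Delta_n\ge0$ and
\[
2\,\E\sum_{i=1}^n(\xi_i^\top K_n^{-1}\xi_i)^2
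\le (d+2)\E H_n-\E H_n^2+\big\{\Delta_n\,(3\E H_{n-1}^3+18d\,\E H_{n-1})\big\}^{1/2}.
\]
\end{lemma}

A $\chi^2_d$ variable has mean $d$ and second moment $d(d+2)$. The right side is therefore small when $H_m$ has nearly chi-squared moments and the ridge $I$ is small compared with $C_m$. The next lemma gives coordinates in which both can be arranged. It is a population version of the scatter M-estimator of \citet{KentTyler1991}.

\begin{lemma}[Normalization]\label{lem:scatter}
Suppose $\kappa\,\PP(u^\top\xi_1\ne0)>d+1$ for every $u\neq0$. Then some invertible linear image $\zeta$ of $\xi_1$ satisfies
$\kappa\,\E\{\zeta\zeta^\top/(1+\|\zeta\|^2)\}=I$.
\end{lemma}

\begin{theorem}[Converse for Hotelling's statistic]\label{thm:hot}
Fix $d\ge1$. Let $n\to\infty$ along any sequence, and let the common law of $\xi_1,\ldots,\xi_n$ depend arbitrarily on $n$. Then $T_n^2\Rightarrow\chi^2_d$ if and only if there are nonrandom matrices $A_n$ with $A_nZ_n\Rightarrow\N(0,I)$. In that case $\ell_n^*\pto0$.
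\end{theorem}

Because the law may depend on $n$, the conclusion is uniform. For each $d$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For every law and every $n\ge1/\delta$, if $\E\ell_n^*>\varepsilon$, then the Kolmogorov distance between $T_n^2$ and $\chi^2_d$ exceeds $\delta$. A sequence of counterexamples would contradict the theorem.

\begin{lemma}[Tails]\label{lem:tails}
Let $\xi_1$ have a fixed full law. If $\ell_n^*\pto0$, then $\xi_1$ satisfies \eqref{eq:HK}. If $\xi_1$ satisfies \eqref{eq:HK}, then $\E\|\xi_1\|^r<\infty$ for all $0<r<2$.
\end{lemma}

For a fixed full law, it follows that the multivariate Student statistic is asymptotically standard normal only if \eqref{eq:HK} holds and $\E\xi_1=0$. The mean must vanish because $T_n^2\ge\|Z_n\|^2/\tr C_n$ and $\tr C_n=o_p(n^2)$. This is the theorem of \citet{GineGotze2004} without symmetry.

\subsection{Linearization of the estimator}

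The last lemma connects \eqref{eq:sums} with the regression. Part (b) needs some care because the eigenvalues of $C_n$ may grow at different rates.

\begin{lemma}[Linearization]\label{lem:lin}
Suppose Assumptions~\ref{a:samp}--\ref{a:full} hold. Take $\xi_i=G^{-1}\psi_i(\theta_0)$ and $D_n=n(\hat\theta_n-\theta_0)$.
\begin{enumerate}
\item[(a)] We have $\|C_n^{-1}\|=O_p(1/n)$, $\max_i|\hat\ell_i-\ell_i|\pto0$,
\[
D_n=\{I+o_p(1)\}Z_n,\qquad n\widehat V=C_n+o_p(\tr C_n).
\]
\item[(b)] If $\E\|\psi\|^{4/3}<\infty$, then $D_n=Z_n+o_p(\sqrt n)$ and $C_n^{-1/2}(n\widehat V)C_n^{-1/2}\pto I$.
\end{enumerate}
\end{lemma}

\section{Illustrations Based on Heavy Tailed Counts}\label{sec:ill}

\subsection{Polynomial tails}

\begin{proposition}[Tail index]\label{prop:poly}
Suppose Assumption~\ref{a:samp} holds and $X$ is bounded and full. Suppose that, for some $\alpha>2$ and $c_1,c_2>0$, almost surely
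\[
c_1y^{-\alpha}\le\PP(Y>y\mid X)\le c_2y^{-\alpha}\qquad\text{for all }y\ge1.
\]
Then properties (i)--(v) of Theorem~\ref{thm:main} hold if and only if $\alpha\ge4$. The estimator is root-$n$ consistent if and only if $\alpha>4$.
\end{proposition}

At $\alpha=4$ the fourth moment is infinite and the conclusion of the normality theorem of \citet{GBS2026} fails. Their Wald tests and intervals are nevertheless asymptotically exact, because the sandwich estimator adjusts to the slower rate.

\subsection{Single contrasts and joint tests}

\begin{proposition}[Single contrasts do not suffice]\label{prop:joint}
There is a ZAM regression with log links, an intercept and one bounded covariate that satisfies Assumptions~\ref{a:samp}--\ref{a:full} and has the following properties. For every $c\ne0$, $\W_n(c^\top)\Rightarrow\chi_1^2$. The statistic $\W_n(I)$ does not converge in law to $\chi^2_4$.
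\end{proposition}

\citet{HahnKlass1980} observed that \eqref{eq:HK} is stronger than its version for each fixed direction. Proposition~\ref{prop:joint} shows that this gap occurs within the ZAM model and affects the joint test. Hence Theorem~\ref{thm:main} cannot be obtained by applying the scalar converse to each contrast.

\section{Conclusion and Future Directions}\label{sec:concl}

Under the stated design conditions, GMM inference in zero altered regression is asymptotically correct exactly when the moment vector satisfies \eqref{eq:HK}. An equivalent requirement is that no observation keeps a positive leverage among the fitted moment vectors. Theorem~\ref{thm:hot} does not depend on the regression, so it also characterizes the validity of the criterion test for any fixed number of moment conditions with i.i.d.\ data.

Several questions remain. Our results are asymptotic and give no finite sample cutoff for the largest leverage. We do not know whether the $4/3$ moment in the last sentence of Theorem~\ref{thm:main} can be dropped, although the equivalence of (i)--(v) does not assume it. The proof of Lemma~\ref{lem:ineq} uses independence, so serially dependent counts would need another argument. The lemma is explicit in $d$ and may be useful when the number of covariates grows.

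\begin{thebibliography}{99}\small

\bibitem[Armillotta and Gorgi(2024)]{ArmillottaGorgi2024}
Armillotta, M. and Gorgi, P. (2024). Pseudo-variance quasi-maximum likelihood estimation of semi-parametric time series models. arXiv:2309.06100.

\bibitem[Chistyakov and G\"otze(2004)]{ChistyakovGotze2004}
Chistyakov, G. P. and G\"otze, F. (2004). Limit distributions of Studentized means. \emph{Annals of Probability} 32, 28--77.

\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Ghosh et~al.(2026)]{GBS2026}
Ghosh, S. K., Boakye, T. and Sellers, K. F. (2026). Semiparametric regression based on zero altered models. arXiv:2610.12812.

\bibitem[Ghosh and Kim(2007)]{GhoshKim2007}
Ghosh, S. K. and Kim, H. (2007). Semiparametric inference based on a class of zero-altered distributions. \emph{Statistical Methodology} 4, 371--383.

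\bibitem[Gin\'e and G\"otze(2004)]{GineGotze2004}
Gin\'e, E. and G\"otze, F. (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \emph{Electronic Communications in Probability} 9, 162--171.

\bibitem[Gin\'e et~al.(1997)]{GGM1997}
Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Annals of Probability} 25, 1514--1531.

\bibitem[Gnedenko and Kolmogorov(1954)]{GK1954}
Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

\bibitem[Hahn and Klass(1980)]{HahnKlass1980}
Hahn, M. G. and Klass, M. J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \emph{Annals of Probability} 8, 262--280.

\bibitem[Hansen(1982)]{Hansen1982}
Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

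\bibitem[Kent and Tyler(1991)]{KentTyler1991}
Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{Annals of Statistics} 19, 2102--2119.

\bibitem[Lin et~al.(2024)]{Lin2024}
Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem[Maller(1993)]{Maller1993}
Maller, R. A. (1993). Quadratic negligibility and the asymptotic normality of operator normed sums. \emph{Journal of Multivariate Analysis} 44, 191--219.

\bibitem[Martsynyuk(2013)]{Martsynyuk2013}
Martsynyuk, Yu. V. (2013). On the generalized domain of attraction of the multivariate normal law and asymptotic normality of the multivariate Student $t$-statistic. \emph{Journal of Multivariate Analysis} 114, 402--411.

\bibitem[Mason(2005)]{Mason2005}
Mason, D. M. (2005). The asymptotic distribution of self-normalized triangular arrays. \emph{Journal of Theoretical Probability} 18, 853--870.

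\bibitem[Newey and McFadden(1994)]{NeweyMcFadden1994}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

\bibitem[Sepanski(1996)]{Sepanski1996}
Sepanski, S. J. (1996). Asymptotics for multivariate $t$-statistic for random vectors in the generalized domain of attraction of the multivariate normal law. \emph{Statistics and Probability Letters} 30, 179--188.

\bibitem[Stock and Wright(2000)]{StockWright2000}
Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

\bibitem[Sueishi(2026)]{Sueishi2026}
Sueishi, N. (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007.

\bibitem[Vu et~al.(1996)]{VuMallerKlass1996}
Vu, H. T. V., Maller, R. A. and Klass, M. J. (1996). On the Studentisation of random vectors. \emph{Journal of Multivariate Analysis} 57, 142--155.

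\end{thebibliography}

\appendix

\section{Derivation of the Moment Inequality}\label{app:ineq}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Since $(u^\top Z_m)^2\le m\,u^\top C_mu$ for all $u$, we have $H_m\le m$. All variables integrated below are therefore bounded. Let $\mathcal F=\sigma(\xi_1,\ldots,\xi_{n-1})$ and
\[
x=K_{n-1}^{-1/2}\xi_n,\qquad y=K_{n-1}^{-1/2}\xi_{n+1},\qquad s=K_{n-1}^{-1/2}Z_{n-1}.
\]
Given $\mathcal F$, the vectors $x$ and $y$ are i.i.d.\ and $s$ is fixed, with $\|s\|^2=H_{n-1}$. For $k\ge0$ define the tensors
\[
\Phi_k(x)=\frac{x^{\otimes(2k+1)}}{(1+\|x\|^2)^{k+1}},\qquad \nu_k=\E\{\Phi_k(x)\mid\mathcal F\}.
\]

\emph{Step 1: the first moment of $H_{n+1}$.}
Let $U$ have columns $x$ and $y$. Then $U^\top(I+UU^\top)^{-1}U=I-(I+U^\top U)^{-1}$. The off-diagonal entry of this $2\times2$ matrix is
\[
\xi_n^\top K_{n+1}^{-1}\xi_{n+1}
=\frac{x^\top y}{(1+\|x\|^2)(1+\|y\|^2)-(x^\top y)^2}
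=\sum_{k=0}^\infty\langle\Phi_k(x),\Phi_k(y)\rangle .
\]
The terms of this geometric series have a common sign, and the sum is at most $1$ in absolute value. We may thus integrate term by term. Expanding $H_{n+1}$ into diagonal and off-diagonal terms and using exchangeability gives
\begin{equation}\label{eq:Delta}
\Delta_n=n(n+1)\,\E\sum_{k=0}^\infty\|\nu_k\|^2\ \ge\ n^2\,\E\big(\|\nu_0\|^2+\|\nu_1\|^2\big).
\end{equation}

\emph{Step 2: the second moment of $H_n$.}
For $i\le n$ put $z_i=\xi_i^\top K_n^{-1}Z_n$ and $\lambda_i=\xi_i^\top K_n^{-1}\xi_i$. Since $C_n\preceq K_n$,
\begin{equation}\label{eq:three}
\sum_iz_i=H_n,\qquad \sum_iz_i^2\le H_n,\qquad\sum_i\lambda_i\le d.
\end{equation}
Write $a=x^\top s$ and $r=\|x\|^2$. The Sherman--Morrison formula yields
\begin{equation}\label{eq:update}
z_n=\frac{a+r}{1+r},\qquad \lambda_n=\frac r{1+r},\qquad H_n=H_{n-1}+\frac{2a+r-a^2}{1+r}.
\end{equation}
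Substitution gives
\begin{align*}
(z_n-\lambda_n)H_n-2z_n^2+2\lambda_n^2
&=\frac{a\|s\|^2}{1+r}-\frac{3ar+a^3}{(1+r)^2}\\
&=\big\langle\|s\|^2s,\Phi_0(x)\big\rangle-\big\langle3s\otimes I+s^{\otimes3},\Phi_1(x)\big\rangle .
\end{align*}
Multiply by $n$ and take expectations. On the left use exchangeability and \eqref{eq:three}, and on the right condition on $\mathcal F$. This gives
\[
\E H_n^2-(d+2)\E H_n+2\E\sum_i\lambda_i^2
\le\E\Big[\|s\|^3\,n\|\nu_0\|+\big(3\sqrt d\,\|s\|+\|s\|^3\big)\,n\|\nu_1\|\Big].
\]
Finally, $\|s\|^6+(3\sqrt d\|s\|+\|s\|^3)^2\le3H_{n-1}^3+18dH_{n-1}$. The Cauchy--Schwarz inequality and \eqref{eq:Delta} complete the proof.
\end{proof}

\section{Proofs of the Main Theoretical Results}\label{app:proofs}

We use two published results.
\begin{enumerate}
\item[(F1)] Let $y_{n1},\ldots,y_{nn}$ be i.i.d.\ random vectors for each $n$ in a sequence tending to infinity, and suppose $\sum_iy_{ni}$ converges in law. The limit is Gaussian, possibly degenerate, if and only if $\max_i\|y_{ni}\|\pto0$. In that case $\sum_iy_{ni}y_{ni}^\top$ converges in probability to the covariance matrix of the limit. This is the normal convergence criterion together with Raikov's theorem \citep[\S\S26--28]{GK1954}, applied to linear combinations. An array with i.i.d.\ rows and convergent sums is automatically infinitesimal.
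\item[(F2)] Let $\xi_1$ have a fixed full law with mean zero. There are matrices $A_n$ with $A_nZ_n\Rightarrow\N(0,I)$ if and only if $\xi_1$ satisfies \eqref{eq:HK} \citep{HahnKlass1980}.
\end{enumerate}

\subsection{Proof of the Normalization Lemma}

\begin{proof}
Write $\xi=\xi_1$. For a positive definite matrix $M$ define
\[
J(M)=\kappa\,\E\log\frac{1+\xi^\top M\xi}{1+\|\xi\|^2}-\log\det M.
\]
The integrand and its derivative are bounded in $\xi$, locally uniformly in $M$. Hence $J$ is finite and differentiable. We show that it attains its minimum.

The map $u\mapsto\PP\{|u^\top\xi|>\eta(1+\|\xi\|^2)^{1/2}\}$ is lower semicontinuous and increases to $\PP(u^\top\xi\ne0)$ as $\eta\downarrow0$. By compactness of the sphere, there is $\eta>0$ for which it exceeds $(d+1)/\kappa$ at every unit vector $u$.

Put $a=\log^+\lambda_{\max}(M)$ and $b=\log^+\{1/\lambda_{\min}(M)\}$. The ratio inside the logarithm is always at least $\max\{e^{-b},(1+\|\xi\|^2)^{-1}\}$. On the event above, with $u$ a leading eigenvector of $M$, it is at least $\eta^2\lambda_{\max}(M)$. Also $\log\det M\le da-b$. Bounding the positive and negative parts of the logarithm separately gives
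\[
J(M)\ge\big[(d+1)\log^+\{\eta^2\lambda_{\max}(M)\}-da\big]
+\big[b-\kappa\,\E\min\{b,\log(1+\|\xi\|^2)\}\big].
\]
The last expectation is $o(b)$ as $b\to\infty$, by dominated convergence. Both brackets are therefore bounded below. The first tends to infinity with $a$, and the second with $b$. So $J$ has a minimizer $M$, at which
\[
\kappa\,\E\frac{\xi\xi^\top}{1+\xi^\top M\xi}=M^{-1}.
\]
Take $\zeta=M^{1/2}\xi$.
\end{proof}

\subsection{Proof of the Converse Theorem}

\begin{proof}
If $A_nZ_n\Rightarrow\N(0,I)$, then $A_nC_nA_n^\top\pto I$ by (F1), and so $T_n^2\Rightarrow\chi^2_d$. For the rest of the proof assume $T_n^2\Rightarrow\chi_d^2$.

\emph{Step 1: choice of coordinates.}
For every $u\ne0$,
\[
\PP(u^\top\xi_1=0)^n\le\PP(C_n\text{ is singular})=\PP(T_n^2=\infty)\to0.
\]
Thus $\inf_{u\ne0}n\PP(u^\top\xi_1\ne0)\to\infty$. Fix $L\ge1$. By Lemma~\ref{lem:scatter} with $\kappa=n/L$, we may assume for large $n$ that
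\begin{equation}\label{eq:norm}
n\,\E\frac{\xi_1\xi_1^\top}{1+\|\xi_1\|^2}=LI,
\qquad\text{and hence}\qquad n\,\E\min(1,\|\xi_1\|^2)\le2dL.
\end{equation}
The coordinates depend on $n$ and $L$, but $T_n^2$ and $\ell_n^*$ do not depend on the coordinates.

The matrix $\widetilde C=\sum_{i\le n}\xi_i\xi_i^\top/(1+\|\xi_i\|^2)$ satisfies $\widetilde C\preceq C_n$ and $\E\|\widetilde C-LI\|^2\le dL$. By Chebyshev's inequality, the event $\mathcal G=\{C_n\succeq LI/2\}$ has
\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le4d/L.
\end{equation}

\emph{Step 2: bounded moments for fixed $L$.}
Let
\[
Z_m'=\sum_{i\le m}\xi_i\one\{\|\xi_i\|\le1\},\qquad
N_m=\#\{i\le m:\|\xi_i\|>1\},\qquad b_n=\E Z_n'.
\]
We first show that $b_n$ is bounded. By \eqref{eq:norm}, $\PP(N_n=0)\ge e^{-4dL}$ once $n\ge4dL$. Each of $\|Z_n'-b_n\|^2$ and $\sum_{i\le n}\|\xi_i\|^2\one\{\|\xi_i\|\le1\}$ has mean at most $2dL$. Put $t=8dLe^{4dL}$. By Markov's inequality, with probability at least $e^{-4dL}/2$ both are at most $t$ and $N_n=0$. On that event
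\[
T_n^2\ge\frac{(\|b_n\|-\sqrt t)_+^2}{t},
\]
because either $C_n$ is singular or $T_n^2\ge\|Z_n\|^2/\tr C_n$. Since $T_n^2$ converges in law to a finite limit, $\limsup_n\|b_n\|<\infty$.

Next, $\{u^\top(Z_m-Z_m')\}^2\le N_m\,u^\top C_mu$ for all $u$, and $K_m\succeq I$. Hence
\[
H_m^{1/2}\le\|Z_m'\|+N_m^{1/2}.
\]
For $m\le n+1$, both $Z_m'$ and $N_m$ are sums of independent terms of norm at most $1$, and their means and variances are bounded in $n$. By Bernstein's inequality, every moment of $H_{n-1}$, $H_n$ and $H_{n+1}$ is bounded in $n$.

\emph{Step 3: the leverages vanish.}
By \eqref{eq:norm}, $\xi_1\pto0$. In \eqref{eq:update} we have $r\le\|\xi_n\|^2$ and $a^2\le rH_{n-1}$, so $H_n-H_{n-1}\pto0$. In the same way $H_{n+1}-H_n\pto0$. Also $H_n\le T_n^2$. The uniform integrability from Step 2 now gives
\begin{equation}\label{eq:upper}
\limsup_n\E H_{n+j}^k\le\E(\chi_d^2)^k,\qquad j\in\{-1,0,1\},\quad k\ge1.
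\end{equation}
On $\mathcal G$ we have $K_n\preceq(1+2/L)C_n$. Therefore, on this event,
\[
H_n\ge\frac{T_n^2}{1+2/L},\qquad \xi_i^\top K_n^{-1}\xi_i\ge\frac{\ell_i}{1+2/L}.
\]
Truncating $T_n^4$ at $\sqrt L$ and using \eqref{eq:good}, we obtain
\begin{equation}\label{eq:lower}
\liminf_n\E H_n^2\ge m_L:=\frac{\E\min\{(\chi^2_d)^2,\sqrt L\}-4d/\sqrt L}{(1+2/L)^2}.
\end{equation}
Note that $m_L\to d(d+2)$ as $L\to\infty$.

Further, $\tr(K_{n+1}^{-1}C_{n+1})\ge d-\tr K_n^{-1}$, and $\E\tr K_n^{-1}\le2d/L+4d^2/L$ by \eqref{eq:good}. With \eqref{eq:upper} this gives $\limsup_n\Delta_n\le6d^2/L$. Insert this bound, \eqref{eq:upper} and \eqref{eq:lower} into Lemma~\ref{lem:ineq}. For a constant $c_d$ depending only on $d$,
\[
\limsup_n\E(\ell_n^*)^2\le\frac{4d}L+\frac{(1+2/L)^2}{2}\left\{d(d+2)-m_L+\frac{c_d}{\sqrt L}\right\}.
\]
The left side does not depend on $L$. Letting $L\to\infty$ proves $\ell_n^*\pto0$.

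\emph{Step 4: a nonrandom normalization of $C_n$.}
Return to the original coordinates. If $\ell_n^*<1$, then $C_{n-1}$ is invertible. Let $\Gamma$ be a copy of $C_{n-1}$ independent of the sample. The event $\mathcal E=\{\Gamma\text{ is invertible}\}$ then has probability tending to one. On $\mathcal E$ put $x_i=\Gamma^{-1/2}\xi_i$. By the Sherman--Morrison formula and exchangeability, for $k=1,2$,
\[
\E\left[\one_{\mathcal E}\sum_{i\le n}\left(\frac{\|x_i\|^2}{1+\|x_i\|^2}\right)^k\right]
=n\,\E\big[\ell_n^k\,\one\{C_{n-1}\text{ is invertible}\}\big]
\le d\,\E(\ell_n^*)^{k-1}.
\]
The case $k=2$ gives $\max_i\|x_i\|\pto0$, and the case $k=1$ then gives $\sum_i\|x_i\|^2=O_p(1)$. The case $k=2$ also bounds the expected conditional variance of $\sum_ix_ix_i^\top/(1+\|x_i\|^2)$ given $\Gamma$. Consequently
\[
\Gamma^{-1/2}C_n\Gamma^{-1/2}-M_n(\Gamma)\pto0,
\qquad
M_n(\Gamma)=n\,\E\left[\frac{x_1x_1^\top}{1+\|x_1\|^2}\,\middle|\,\Gamma\right].
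\]
We have shown that $\tr(\Gamma^{-1}C_{n-1})=O_p(1)$. Since the two matrices are exchangeable, $\tr(C_{n-1}^{-1}\Gamma)=O_p(1)$ too. As $C_n\succeq C_{n-1}$, the inverse of $\Gamma^{-1/2}C_n\Gamma^{-1/2}$ is $O_p(1)$, and hence so is $M_n(\Gamma)^{-1}$.

It follows that $A_n(\Gamma)=M_n(\Gamma)^{-1/2}\Gamma^{-1/2}$, set to zero where undefined, satisfies $A_n(\Gamma)C_nA_n(\Gamma)^\top\pto I$. By independence and Fubini's theorem, we can fix a value of $\Gamma$ for each $n$ so that the resulting nonrandom matrices satisfy $A_nC_nA_n^\top\pto I$.

\emph{Step 5: normality.}
We now have $\max_i\|A_n\xi_i\|\pto0$ and $\|A_nZ_n\|^2=\{1+o_p(1)\}T_n^2$. Thus $A_nZ_n$ is tight. By (F1), each subsequential limit is $\N(b,I)$ for some $b$. Its squared norm has mean $d+\|b\|^2$ and must have the $\chi^2_d$ law. Hence $b=0$.
\end{proof}

\subsection{Proof of the Tail Lemma}

\begin{proof}
Suppose \eqref{eq:HK} fails. Then there are $c>0$, unit vectors $u_k$ and $t_k\to\infty$ such that
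\[
\PP(|u_k^\top\xi_1|>t_k)\ge cq_k,\qquad q_k=\E\min\{1,(u_k^\top\xi_1/t_k)^2\}.
\]
Here $q_k>0$ and $q_k\to0$. Take $n=\lceil1/q_k\rceil$ and $M=\max_{i\le n}|u_k^\top\xi_i|$. Then $\PP(M>t_k)\ge1-e^{-c}$. By the Cauchy--Schwarz inequality, $\ell_i\ge(u_k^\top\xi_i)^2/u_k^\top C_nu_k$. On $\{M>t_k\}$ this gives
\[
\frac1{\ell_n^*}\le\sum_{i\le n}\frac{(u_k^\top\xi_i)^2}{M^2}
\le\sum_{i\le n}\min\{1,(u_k^\top\xi_i/t_k)^2\}.
\]
The last sum has mean at most $2$. So $\PP(\ell_n^*\ge\varepsilon)\ge1-e^{-c}-2\varepsilon$ along these sample sizes, and $\ell_n^*$ does not tend to zero.

For the second claim, fix a unit vector $u$ and put $U(t)=\E\min\{(u^\top\xi_1)^2,t^2\}$. Under \eqref{eq:HK}, its derivative $2t\,\PP(|u^\top\xi_1|>t)$ is $o\{U(t)/t\}$. Integration gives $U(t)=O(t^\varepsilon)$ for every $\varepsilon>0$. Hence $\PP(|u^\top\xi_1|>t)=O(t^{\varepsilon-2})$. Apply this to the coordinate vectors.
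\end{proof}

\subsection{Proof of the Consistency Theorem}

\begin{proof}
As in \citet{GBS2026}, $G$ is block triangular with diagonal blocks
\[
\E\{g'(X^\top\beta_0)XX^\top\},\qquad \E\{g(X^\top\beta_0)^2h'(X^\top\gamma_0)XX^\top\}.
\]
Both are positive definite because $X$ is full.

Almost surely, $X_1,\ldots,X_n$ span $\R^p$ for large $n$. If $\theta$ and $\theta'$ are then two roots of $\bar\psi_n$, the first block of equations gives
\[
\sum_i(X_i^\top\beta-X_i^\top\beta')\{g(X_i^\top\beta)-g(X_i^\top\beta')\}=0.
\]
Strict monotonicity forces $\beta=\beta'$. The second block gives $\gamma=\gamma'$ in the same way. So there is at most one root.

Assumptions~\ref{a:samp} and \ref{a:des} give $\E\|\psi\|<\infty$ and $\E\psi=0$, so $\bar\psi_n(\theta_0)\to0$ almost surely. By the uniform strong law, $G_n(\cdot)$ converges uniformly on $\mathcal B$ to its continuous expectation. On a small fixed ball around $\theta_0$, the map $\theta\mapsto\theta+G^{-1}\bar\psi_n(\theta)$ is therefore eventually a contraction with constant $1/2$ that sends the ball into itself. Its fixed point is a root within $2\|G^{-1}\bar\psi_n(\theta_0)\|$ of $\theta_0$. This root is the only minimizer of the GMM objective, which proves consistency.

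Let $\overline G=\int_0^1G_n\{\theta_0+t(\hat\theta_n-\theta_0)\}\,dt$. Almost surely, for large $n$,
\begin{equation}\label{eq:exact}
\overline G(\hat\theta_n-\theta_0)=\bar\psi_n(\theta_0),\qquad\text{and}\qquad \overline G\to G,\quad\widehat G\to G.
\end{equation}
If $\E\|\psi\|^2<\infty$, the central limit theorem gives the stated limit. Conversely, if $\sqrt n(\hat\theta_n-\theta_0)$ is tight, so is $\sqrt n\,\bar\psi_n(\theta_0)$. Let $\varphi$ be the characteristic function of one coordinate of $\psi$. For some $t>0$ we then have $|\varphi(t/\sqrt n)|^{2n}\ge1/2$ for all $n$. Thus $n\{1-|\varphi(t/\sqrt n)|^2\}\le\log2$. By Fatou's lemma the symmetrized coordinate has finite variance, and therefore so does the coordinate.
\end{proof}

\subsection{Proof of the Linearization Lemma}

\begin{proof}
(a) Since $\xi_1$ is full, $\E[\xi_1\xi_1^\top\one\{\|\xi_1\|\le t\}]$ is positive definite for some $t$. The strong law gives $\|C_n^{-1}\|=O_p(1/n)$.

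Put $\hat\xi_i=G^{-1}\psi_i(\hat\theta_n)$ and $\widehat C=\sum_i\hat\xi_i\hat\xi_i^\top$. By Assumption~\ref{a:des}(i) and dominated convergence,
\[
\E\sup_{\|\theta-\theta_0\|\le r}\|\psi_1(\theta)-\psi_1(\theta_0)\|^2\to0\qquad\text{as }r\downarrow0.
\]
Consistency then gives $\sum_i\|\hat\xi_i-\xi_i\|^2=o_p(n)$, and so $\sum_i\|C_n^{-1/2}(\hat\xi_i-\xi_i)\|^2\pto0$. The outer products of the vectors $C_n^{-1/2}\xi_i$ sum to $I$. It follows that
\begin{equation}\label{eq:Chat}
C_n^{-1/2}\widehat CC_n^{-1/2}\pto I,\qquad \max_i|\hat\ell_i-\ell_i|\pto0.
\end{equation}
Let $\overline F=\overline G^{-1}G$ and $\widehat F=\widehat G^{-1}G$. By \eqref{eq:exact}, both tend to $I$, and with probability tending to one
\[
D_n=\overline FZ_n,\qquad n\widehat V=\widehat F\widehat C\widehat F^\top.
\]
This proves (a).

(b) We claim that, for $F=\overline F$ and for $F=\widehat F$,
\begin{equation}\label{eq:product}
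\|F-I\|\,\big\{\|Z_n\|+(\tr C_n)^{1/2}\big\}=o_p(\sqrt n).
\end{equation}
If $\E\|\psi\|^2<\infty$, the two factors are $o_p(1)$ and $O_p(\sqrt n)$. Otherwise apply the Marcinkiewicz--Zygmund strong law to $\xi_i$ with exponent $4/3$ and to $\|\xi_i\|^2$ with exponent $2/3$. It shows that the second factor is $o_p(n^{3/4})$. Assumption~\ref{a:des}(ii) and part (a) then give
\[
\|F-I\|=O_p\big(n^{-1/2}+\|\hat\theta_n-\theta_0\|\big)=o_p(n^{-1/4}),
\]
which proves \eqref{eq:product}. Hence $D_n-Z_n=o_p(\sqrt n)$ and $C_n^{-1/2}(\widehat F-I)C_n^{1/2}\pto0$. Combining the latter with \eqref{eq:Chat} finishes the proof.
\end{proof}

\subsection{Proof of the Asymptotic Normality Theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:lin}. The vector $\xi_1$ is full and centered, and it satisfies \eqref{eq:HK} exactly when $\psi$ does. The two definitions of $T_n^2$ agree. We record two consequences of the lemmas. Lemma~\ref{lem:tails}, applied to the scalar $\|\xi_1\|$, shows that
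\begin{equation}\label{eq:scalar}
\frac{\max_i\|\xi_i\|^2}{\tr C_n}\pto0\quad\Longrightarrow\quad\E\|\psi\|^{4/3}<\infty.
\end{equation}
Lemma~\ref{lem:lin} shows that
\begin{equation}\label{eq:WT}
\E\|\psi\|^{4/3}<\infty\quad\Longrightarrow\quad \W_n(I)^{1/2}=\{1+o_p(1)\}T_n+o_p(1).
\end{equation}

\emph{(i) implies (iv), (iv) implies (v), and (v) implies (i).}
The first implication follows from (F2) and Theorem~\ref{thm:hot}. The second follows from Theorem~\ref{thm:hot} and Lemma~\ref{lem:lin}(a). The third follows from Lemma~\ref{lem:lin}(a) and Lemma~\ref{lem:tails}.

\emph{(i) implies (ii), (iii) and \eqref{eq:student}.}
Take $A_n$ from (F2). These matrices are invertible for large $n$, because the limit is nondegenerate. Set $\Sigma_n=(A_n^\top A_n)^{-1}$.

If a sequence of vectors converges to $\N(0,I)$, its images under nonrandom matrices of fixed size with orthonormal rows are also asymptotically standard normal. This follows by passing to convergent subsequences of the matrices. Since $\Sigma_n^{-1/2}A_n^{-1}$ is orthogonal, $\Sigma_n^{-1/2}Z_n\Rightarrow\N(0,I)$. By (F1), $\Sigma_n^{-1/2}C_n\Sigma_n^{-1/2}\pto I$, and so $\|\Sigma_n^{-1/2}\|=O(n^{-1/2})$ by Lemma~\ref{lem:lin}(a). Lemma~\ref{lem:tails} allows us to use Lemma~\ref{lem:lin}(b), which gives
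\begin{equation}\label{eq:both}
\Sigma_n^{-1/2}D_n\Rightarrow\N(0,I),\qquad \Sigma_n^{-1/2}(n\widehat V)\Sigma_n^{-1/2}\pto I.
\end{equation}
The first statement is (ii). The second shows that
\[
\W_n(R)=\{1+o_p(1)\}\,\|(R\Sigma_nR^\top)^{-1/2}RD_n\|^2.
\]
The matrix $(R\Sigma_nR^\top)^{-1/2}R\Sigma_n^{1/2}$ has orthonormal rows, so (iii) follows.

The passage to the symmetric square root is known \citep{VuMallerKlass1996}, and we include a short argument. The matrix $O_n=\Sigma_n^{-1/2}(n\widehat V)^{1/2}$ satisfies $O_nO_n^\top\pto I$. As a product of two positive semidefinite matrices, it has nonnegative real eigenvalues. The only orthogonal matrix with such eigenvalues is $I$. By compactness $O_n\pto I$. The left side of \eqref{eq:student} equals $O_n^{-1}\Sigma_n^{-1/2}D_n$, so \eqref{eq:student} follows from \eqref{eq:both}.

\emph{(iii) implies (iv).}
The Wald statistics of the $d$ coordinates are tight, so $\|D_n\|^2=O_p\{\tr(n\widehat V)\}$. By Lemma~\ref{lem:lin}(a), $\|Z_n\|^2=O_p(\tr C_n)$.

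Draw $c$ uniformly from the unit sphere, independently of the data. If $v$ is a leading unit eigenvector of $C_n$, then $c^\top C_nc\ge(c^\top v)^2\tr C_n/d$. The law of $c^\top v$ does not depend on $n$ and has no atom at zero. Thus $\tr C_n/c^\top C_nc=O_p(1)$ under the joint law of $c$ and the data. Lemma~\ref{lem:lin}(a) now gives, under the joint law,
\begin{equation}\label{eq:generic}
\W_n(c^\top)-\frac{(c^\top Z_n)^2}{c^\top C_nc}\pto0.
\end{equation}
By Fubini's theorem, every subsequence has a further subsequence along which \eqref{eq:generic} holds for almost every fixed $c$. Choose a basis $c_1,\ldots,c_d$ of such vectors. By (iii), $(c_j^\top Z_n)^2/c_j^\top C_nc_j\Rightarrow\chi_1^2$ along this subsequence. Theorem~\ref{thm:hot} in dimension one gives
\[
\max_i(c_j^\top\xi_i)^2=o_p(c_j^\top C_nc_j)=o_p(\tr C_n),\qquad j=1,\ldots,d.
\]
Because the $c_j$ form a basis, $\max_i\|\xi_i\|^2=o_p(\tr C_n)$ along the subsequence. The initial subsequence was arbitrary, so this holds along the whole sequence. Now \eqref{eq:scalar}, \eqref{eq:WT} and (iii) with $R=I$ give (iv).

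\emph{(ii) implies (i).}
The matrices in (ii) are invertible for large $n$. Put $B_n=nA_n^{-1}$ and $b_n=\|B_n\|$, so that $B_n^{-1}D_n\Rightarrow\N(0,I)$. Every subsequence has a further subsequence along which $B_n/b_n\to B$ with $\|B\|=1$. Along it, $Z_n/b_n\Rightarrow\N(0,BB^\top)$ by Lemma~\ref{lem:lin}(a). By (F1),
\[
\max_i\|\xi_i\|/b_n\pto0,\qquad \tr C_n/b_n^2\pto1.
\]
So the premise of \eqref{eq:scalar} holds along the whole sequence, and Lemma~\ref{lem:lin}(b) gives $D_n=Z_n+o_p(\sqrt n)$.

We claim that $\|B_n^{-1}\|=O(n^{-1/2})$. Otherwise there are unit vectors $u_n$ with $\|B_n^\top u_n\|=o(\sqrt n)$ along a subsequence. Then $u_n^\top D_n/\sqrt n\pto0$, and hence $u_n^\top Z_n/\sqrt n\pto0$. By (F1), $u_n^\top C_nu_n/n\pto0$, which contradicts Lemma~\ref{lem:lin}(a). The claim gives $B_n^{-1}Z_n\Rightarrow\N(0,I)$, and (F2) gives (i).

\emph{The last assertion.}
Statement \eqref{eq:student} implies $\W_n(I)\Rightarrow\chi_d^2$. If $\E\|\psi\|^{4/3}<\infty$, this in turn implies (iv) by \eqref{eq:WT}.
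\end{proof}

\section{Verification of the Illustrations}\label{app:ill}

Throughout, a vector $u\in\R^d$ is split as $(u_1^\top,u_2^\top)^\top$ according to the two blocks of $\psi$.

\subsection{Proof of the Tail Index Proposition}

\begin{proof}
Assumption~\ref{a:des} holds because $X$ is bounded and full. Assumption~\ref{a:full} holds because the conditional support of $Y$ is infinite. The tail bounds show that $\E\|\psi\|^r<\infty$ exactly when $r<\alpha/2$. Theorem~\ref{thm:cons} gives the claim on root-$n$ consistency. Condition \eqref{eq:HK} holds for $\alpha>4$, and it fails for $\alpha<4$ by Lemma~\ref{lem:tails}.

Let $\alpha=4$. Below, $c$ and $K$ are positive constants that do not depend on the unit vector $u$ or on $t$, and $t$ is large. Write
\[
u^\top\psi=(u_2^\top X)Y^2+e,\qquad |e|\le K(1+Y).
\]
The upper tail bound gives $t^2\PP(|u^\top\psi|>t)\le K(t^{-2}+\|u_2\|^2)$.

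Let $U=\E\min\{(u^\top\psi)^2,t^2\}$. Fullness of $\psi$ and compactness of the sphere give $U\ge c$. The lower tail bound gives $\E\{\min(Y^4,t^2)\mid X\}\ge c\log t$. Since $X$ is bounded and full,
\[
2U+2\E e^2\ge\E\min\{(u_2^\top X)^2Y^4,t^2\}\ge c\|u_2\|^2\log t.
\]
Hence $\|u_2\|^2\le KU/\log t$. The ratio in \eqref{eq:HK} is therefore $O(1/\log t)$, uniformly in $u$.
\end{proof}

\subsection{Proof of the Single Contrast Proposition}

\begin{proof}
\emph{Construction.}
Take $\theta_0=0$. Let $X=x_k=(1,2^{-k})^\top$ with probability $2^{-k-1}$, for $k\ge0$. Form a list of pairs $(k_j,v_j)$, $j\ge1$, in stages $k=1,2,\ldots$. Let $w_k$ be one plus the sum of the $v_j$ from earlier stages. Stage $k$ consists of $8^kw_k$ \emph{ordinary} pairs $(k,1)$, followed by one \emph{closing} pair $(0,w_k)$.

Choose integers $y_j$, and put $t_j=y_j(y_j-1)-1$. We let them increase so fast that
\[
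y_j\ge4^{k_j},\qquad y_{j+1}\ge y_j^3,\qquad
\sum_{l>j}\frac{v_l}{t_l^2}\le\frac1{t_j^2},\qquad
\sum_j\frac{2^{k_j+1}v_j(t_j+1)}{t_j^2}<1.
\]
Set $\PP(X=x_{k_j},Y=y_j)=v_j/t_j^2$. Given $X=x_k$, let $m_0,m_1,m_2$ be the contributions of these atoms to the total mass, the mean and the second factorial moment. Then $0<m_0<m_1<m_2<1$. Give $Y=0,1,2$ the conditional probabilities
\[
\frac{1-m_2}2+m_1-m_0,\qquad m_2-m_1,\qquad\frac{1-m_2}2.
\]
Each conditional law has mean and variance one, so it is a ZAM with $\omega=1$. It has more than three support points. Thus Assumptions~\ref{a:samp}--\ref{a:full} hold.

\emph{Single contrasts.}
Fix $u\ne0$ and let $U(t)=\E[(u^\top\psi)^2\one\{|u^\top\psi|\le t\}]$. We show that $U$ is slowly varying. If $u_2=0$, then $u^\top\psi$ has finite positive variance, which suffices.

Suppose $u_2\ne0$, and let $z_j$ be the value of $|u^\top\psi|$ at the $j$th atom. The constants $c,K>0$ may now depend on $u$. We always have $z_j\le Kt_j$. For large $k$, $|u_2^\top x_k|\ge c2^{-k}$. Since $y_j\ge4^{k_j}$, it follows that $z_j\ge c2^{-k_j}t_j$ at all late ordinary atoms. For large $j$, each nonzero $z_j$ lies in $[cy_j,Ky_j^2]$. These values therefore increase with $j$, and for large $t$ the interval $(t,2t]$ contains at most one of them.

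An ordinary atom adds at most $K^2$ to $U$, and the closing atom of stage $k$ adds at most $K^2w_k$. Before that closing atom, the ordinary atoms of stage $k$ have already added at least $c^22^kw_k$. So $U(t)\to\infty$ and $U(2t)/U(t)\to1$, as required.

A centered variable with slowly varying truncated second moment has sums that converge to $\N(0,1)$ after scaling, and it has all moments of order below two \citep[\S XVII.5]{Feller1971}. In particular $\E\|\psi\|^{4/3}<\infty$. By (F1), $(a^\top Z_n)^2/a^\top C_na\Rightarrow\chi^2_1$ for every $a\ne0$. Lemma~\ref{lem:lin} then gives $\W_n(a^\top)\Rightarrow\chi_1^2$.

\emph{The joint test.}
Let $j$ be the closing index of stage $k$. Take $u_1=0$, let $u_2$ be a unit vector orthogonal to $x_k$, and put $t=t_j/3$. Since $|u_2^\top x_0|>1/3$,
\[
t^2\PP(|u^\top\psi|>t)\ge w_k/9.
\]
Now bound $\E\min\{(u^\top\psi)^2,t^2\}$. The event $\{Y\le2\}$ contributes at most $2$, and the earlier stages at most $2(w_k-1)$. The ordinary atoms of stage $k$ contribute nothing. The closing atom contributes $w_k/9$, and all later atoms at most $1/9$. The total is at most $3w_k$.

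The ratio in \eqref{eq:HK} is thus at least $1/27$ along a sequence $t\to\infty$. So \eqref{eq:HK} fails. By the last assertion of Theorem~\ref{thm:main}, $\W_n(I)$ does not converge in law to $\chi_4^2$.
\end{proof}

\end{document}
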